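# Long-Time Shadowing of Splitting Schemes for Nonlinear Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lie-Trotter (LT) and Strang (S) splitting schemes converge with order 1 in $L^p$ on a fixed time interval when scheme and solution share a Brownian motion. We determine how far this can be improved when the coupling is free. We assume nondegenerate additive noise and a smooth drift of polynomial growth, with a quadratic Lyapunov function and a one-sided Lipschitz constant that grows at most linearly. This includes the chaotic stochastic Lorenz system. For every $\delta>0$, the S trajectory with step $h$ can be coupled with an exact solution so that their maximal distance on the grid in $[0,T]$, truncated at 1, is $O(T^\delta h^2\log(1/h))$ in $L^p$, uniformly in $T\ge1$. Thus, order 2 is reached, up to an arbitrarily small loss, on every horizon polynomial in $1/h$. The rate $h^2\log(1/h)$ is optimal whenever an explicit cubic form does not vanish, while no coupling takes LT beyond order 1 for a nonlinear drift. Finally, in the double-well model, every coupling built one step at a time loses the solution within a fixed polynomial time.

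## 1 Introduction

Nonlinear stochastic differential equations (SDEs) with additive noise,
$$dX_t=F(X_t)\,dt+\Sigma\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{1}$$
are usually simulated and fitted through a discretization. Pilipovic, Samson and Ditlevsen (2024) built estimators from the Lie-Trotter (LT) and Strang (S) splitting schemes. They proved that S has $L^p$ order 1, as Buckwar et al. (2022) had shown for LT, and explained the common order by the conjugacy of the two schemes. Jensen et al. (2026) have since computed the leading errors in the one-step mean and variance of S.

These convergence theorems concern a fixed interval and a shared Brownian motion. However, the statistical theory lets the horizon tend to infinity, and its main example is chaotic. Grönwall bounds then say nothing after a time of order $\log(1/h)$. Since the Brownian motion is never observed, we ask whether a long numerical trajectory is uniformly close to *some* process with exactly the law of (1).

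On a fixed interval, a change of coupling can improve the strong order. For the scalar Euler scheme with multiplicative noise, Alfonsi et al. (2014) obtained every order below $2/3$. Clément and Gloter (2017) reached order 1 up to a logarithm for a linear diffusion coefficient, using the construction of Komlós, Major and Tusnády (1975). Davie (2014) and Flint and Lyons (2015) used couplings to avoid simulating Lévy areas.

On long intervals, reflection and sticky couplings (Eberle, 2016; Eberle and Zimmer, 2019) keep two processes close most of the time, but allow occasional large separations. Contraction in $L^p$ Wasserstein distance without global contractivity has been studied for time marginals (Luo and Wang, 2016; Monmarché, 2023, 2026; see also arXiv:2612.47142). In deterministic dynamics, numerical orbits can be shadowed by exact ones (Hammel et al., 1987), but these may have the wrong statistics (Chandramoorthy and Wang, 2021). We know of no earlier result that gives shadowing with the exact law on all polynomial horizons for the stochastic Lorenz system, for any scheme or at any order.

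| Scheme | Coupling | Horizon | Error |
|---|---|---|---|
| LT, S (known) | same noise | fixed | $O(h)$ for one-sided Lipschitz drift |
| **LT** | any | $1$ | $\ge ch$ for nonlinear drift |
| **S** | best | any $T\ge1$ | $\le CT^\delta h^2\log(1/h)$ |
| **S** | any | $1$ | $\ge ch^2\log(1/h)$ if $\kappa\not\equiv0$, see (2) |
| **S**, double well | stepwise | $h^{-K}$, some $K$ | bounded away from 0 |

*Table 1. Known results and new results (in bold). The new results assume (A1)–(A3) below.*

The contributions are the following.

1. We couple the S scheme with the solution so that the $L^p$ error on unit windows is $O(h^2\log(1/h))$ up to a stretched exponential time. Neither contractivity nor hyperbolicity is assumed.
2. We prove a matching lower bound in $h$, and show that LT cannot be improved by any coupling.
3. We show by example that no stepwise coupling, such as the synchronous, reflection or one-step maximal coupling, can give the first result.

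Section 2 describes the setting and Section 3 states the results. Section 4 presents the auxiliary properties behind them, and Section 5 concludes. The proofs are in the Supplementary Material.

***Notation.*** We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_m$ for the $L^m$ norm, and $t_k=kh$. The generator and semigroup of (1) are $L$ and $P_t$. Constants $c,C>0$ may change between lines and never depend on $h$.

A *test function* is $f=f(X_{s_1},\dots,X_{s_j})$ with $f$ smooth and bounded together with all derivatives. For a path $V$, we set $\partial_Vf=\sum_i\nabla_if\cdot V(s_i)$. For a symmetric $j$-linear form $a$, $a[\mathrm{He}_j(z)]$ is the Hermite polynomial with leading term $a[z,\dots,z]$. The vector $U(z)=a[\mathrm{He}_{j-1}(z),\cdot]$ satisfies $z\cdot U-\operatorname{div}U=a[\mathrm{He}_j(z)]$.

## 2 Problem setup

Split the drift as $F(x)=A(x-b)+N(x)$, and let $f_t$ be the flow of $\dot x=N(x)$.

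### 2.1 Assumptions

- **(A1)** $\Sigma$ is invertible. The function $N$ is smooth, it and all its derivatives grow at most polynomially, and $f_t$ exists for all $t\ge0$.
- **(A2)** $v^\top DN(x)v\le C(1+|x|)|v|^2$ for all $x,v$.
- **(A3)** $F\cdot\nabla H\le C-cH$ for some $H(x)=1+(x-x_*)^\top M(x-x_*)$ with $M$ positive definite.

Assumption (A2) is weaker than the one-sided Lipschitz condition of Pilipovic et al. (2024), and we need no global backward flow. On the other hand, we require more smoothness, and (A3) is stronger than the existence of an invariant law.

Both schemes commute with linear changes of variables. We therefore take $\Sigma=I$ in Sections 2.2 and 4 and in all proofs.

### 2.2 Moments

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=DF(X_t)J_{s,t}$ with $J_{s,s}=I$, and write $J_t=J_{0,t}$. By (A2), there is $C_0$ such that
$$|J_{s,t}|\le C_0\Lambda_t/\Lambda_s,\qquad \Lambda_t=\exp\int_0^t\lambda(X_s)\,ds,\qquad\lambda(x)=C_0(1+|x|).$$

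**Lemma 2.1.** *Assume (A1)–(A3). There is $a_0>0$ such that the following holds for $p\ge2$, $w=\exp(a_0H/(2p))$ and $X_0=x$.*

1. *For all $m,T,a>0$, $\|\sup_{t\le T}|X_t|\|_m\le C(1+|x|)$ and $\|\Lambda_T\|_m\le Ce^{aH(x)}$. Moreover, $\sup_t\mathbb Ee^{a_0H(X_t)}\le Ce^{a_0H(x)}$.*
2. *$\|\Lambda_tw(X_t)\|_{2p}\le e^{Ct}w(x)$. For fixed $t>0$, the left side is $o(w(x))$ as $|x|\to\infty$.*
3. *There is a set $B=\{H\le R\}$ whose hitting time $\sigma$ satisfies $\|e^{t\wedge\sigma}\Lambda_{t\wedge\sigma}w(X_{t\wedge\sigma})\|_p\le w(x)$ for all $t$.*
4. *For $g\in C_b^1$ and stopping times $\varsigma\le t$, $\nabla P_tg(x)=\mathbb E[J_\varsigma^\top(\nabla P_{t-\varsigma}g)(X_\varsigma)]$.*

### 2.3 Splitting schemes

Let $\mu_h(x)=b+e^{Ah}(x-b)$, and let the $\xi_k$ be independent centered Gaussian vectors with covariance $\int_0^he^{As}\Sigma\Sigma^\top e^{A^\top s}ds$. Both schemes start at $x_0$ and are given by
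$$Y_k^{[\mathrm{LT}]}=\mu_h(f_h(Y_{k-1}^{[\mathrm{LT}]}))+\xi_k,\qquad Y_k^{[\mathrm S]}=f_{h/2}\big(\mu_h(f_{h/2}(Y_{k-1}^{[\mathrm S]}))+\xi_k\big).$$
We denote the transition kernel of S by $Q_h$. Its leading error is described by the symmetric trilinear form $\kappa(x)$ with
$$\kappa(x)[v,v,v]=\tfrac1{12}\,v^\top\Sigma^{-1}D^2F(x)[\Sigma v,\Sigma v].\tag{2}$$
This form does not depend on the splitting.

### 2.4 Couplings

A *coupling* is a joint law of $(X_{t_k})_{k\ge0}$ and $(Y_k)_{k\ge0}$ under which each sequence has its own law. In particular, both start at $x_0$. For a time interval $I$, define
$$\mathcal E(I)=1\wedge\max_{t_k\in I}|X_{t_k}-Y_k|,\qquad\mathcal W_p(h,T)=\inf_{\text{couplings}}\|\mathcal E([0,T])\|_p .$$
The truncation at 1 allows us to treat every splitting without a stability assumption on the scheme.

**Definition 2.2.** A coupling of $X$ and $Y=Y^{[\mathrm S]}$ is *stepwise* if both are adapted to a filtration $(\mathcal G_k)$ such that, given $\mathcal G_k$, the laws of $X_{t_{k+1}}$ and $Y_{k+1}$ are $P_h(X_{t_k},\cdot)$ and $Q_h(Y_k,\cdot)$.

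### 2.5 An example: the stochastic Lorenz system

Let $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$ and
$$F(x,y,z)=\big(\beta_1(y-x),\ \beta_2x-y-xz,\ xy-\beta_3z\big),$$
with all parameters positive. The quadratic part is orthogonal to $(x,y,z)$, so (A1) holds for every splitting. Assumption (A2) holds because $DF$ is affine. For $H=1+x^2+y^2+(z-\beta_1-\beta_2)^2$,
$$\tfrac12F\cdot\nabla H=-\beta_1x^2-y^2-\beta_3z^2+\beta_3(\beta_1+\beta_2)z,$$
which gives (A3). Finally,
$$\kappa[v,v,v]=\tfrac16\sigma_1\sigma_2\sigma_3(\sigma_3^{-2}-\sigma_2^{-2})v_1v_2v_3.$$
Hence $\kappa\not\equiv0$ exactly when $\sigma_2\ne\sigma_3$, as in the simulation study of Pilipovic et al. (2024).

## 3 Order of $L^p$ convergence under a free coupling

### 3.1 Lie-Trotter splitting

A change of coupling does not help the LT scheme.

**Proposition 3.1.** *Assume (A1)–(A3), and let $F$ not be affine. Then $\mathcal W_1^{[\mathrm{LT}]}(h,1)\ge ch$ for all small $h$.*

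### 3.2 Strang splitting

The following theorem is the main result.

**Theorem 3.2 (Shadowing).** *Assume (A1)–(A3), and fix $x_0$ and $p\ge1$. There are $C,\gamma>0$ such that, for all small $h$, some coupling of $X$ and $Y^{[\mathrm S]}$ satisfies*
$$\|\mathcal E([t,t+1])\|_p\le Ch^2\log(1/h)\qquad\text{for all }0\le t\le\exp(h^{-\gamma}).\tag{3}$$
*Consequently, for every $\delta>0$ there are $C,h_0>0$ such that*
$$\mathcal W_p^{[\mathrm S]}(h,T)\le CT^\delta h^2\log(1/h)\qquad\text{for all }T\ge1,\ h\le h_0.\tag{4}$$

**Corollary 3.3.** *Assume (A1)–(A3). For all $K>0$ and $\delta\in(0,2)$ and all small $h$, some coupling satisfies*
$$\mathbb P\Big(\max_{t_k\le h^{-K}}|X_{t_k}-Y_k^{[\mathrm S]}|>h^{2-\delta}\Big)\le h^K.$$

*Proof.* By (3), Markov's inequality and a union bound, the probability is at most $Ch^{-K}(h^\delta\log(1/h))^p$. Take $p>2K/\delta$. ∎

The dependence on $h$ in Theorem 3.2 is optimal, including the logarithm.

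**Theorem 3.4 (Lower bound).** *Assume (A1)–(A3) and $\kappa\not\equiv0$. Then, for every splitting and all small $h$,*
$$\mathcal W_1^{[\mathrm S]}(h,1)\ge ch^2\log(1/h).$$

**Remark.** Some dependence on $T$ in (4) is necessary. For $F(x)=x-x^3$ and $N(x)=-x^3$, we have $|Y_k^{[\mathrm S]}|<h^{-1/2}$ for $k\ge1$, whereas $(X_{t_k})$ is unbounded.

**Remark.** Theorems 3.2 and 3.4 use the scheme only through Lemma 4.1. They remain true if each step selects its splitting from a finite list according to the current state. This covers the mixed splitting that Pilipovic et al. (2024) use for the Lorenz system.

### 3.3 Stepwise couplings

The coupling in Theorem 3.2 is built on time blocks whose length does not shrink with $h$. The next theorem shows that it cannot be built one step at a time.

**Theorem 3.5.** *Let $d=1$, $F(x)=x-x^3$, $\Sigma=1$ and $x_0=0$, with any splitting. There are $c,\delta_0,K>0$ with the following properties.*

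1. *For small $h$, every stepwise coupling has $\|\mathcal E([0,1])\|_2\ge ch^{3/2}$.*
2. *$\mathbb P(\mathcal E([0,h^{-K}])\le\delta_0)\to0$ as $h\to0$, uniformly over stepwise couplings.*

This model satisfies (A1)–(A3), so Corollary 3.3 applies to it on the same horizon.

## 4 Auxiliary properties

Throughout this section, (A1)–(A3) hold, $p\ge2$ is fixed, $q=p/(p-1)$, and $w$ is the weight from Lemma 2.1.

First, we replace S by a chain with a bounded likelihood ratio.

**Lemma 4.1.** *For some $\gamma>0$ and all small $h$, there is a Markov kernel*
$$\widetilde Q_h(x,dy)=\big(1+r_h(x,(y-x)/\sqrt h)\big)P_h(x,dy)$$
*with the following properties.*

1. *$|r_h|\le h$.*
2. *For $|x|\le h^{-\gamma}$, $\widetilde Q_h(x,\cdot)$ and $Q_h(x,\cdot)$ differ by at most $C\exp(-ch^{-2\gamma})$ in total variation.*
3. *For all $x,z$,*
$$|r_h(x,z)-h^{3/2}\kappa(x)[\mathrm{He}_3(z)]-h^2\ell(x,z)|\le Ch^{5/2}(1+|x|+|z|)^C,$$
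*where $\ell$ is an even polynomial in $z$ whose coefficients grow polynomially in $x$.*
4. *The chain $\widetilde Y$ with this kernel, started at $x$, satisfies $\sup_k\mathbb Ee^{a_0H(\widetilde Y_k)}\le Ce^{a_0H(x)}$. It can be coupled to agree with the S chain up to time $2\exp(h^{-\gamma})$, except with probability $Ce^{a_0H(x)}\exp(-ch^{-2\gamma})$.*

Let $\mathbf P_x$ and $\widetilde{\mathbf Q}_x$ be the laws of the first $n$ steps of $(X_{t_k})$ and $\widetilde Y$ from $x$. The next proposition bounds the error created in one block.

**Proposition 4.2.** *Fix $T_0$ and $m\ge2$. For $nh\le T_0$, the laws $\mathbf P_x$ and $\widetilde{\mathbf Q}_x$ have a coupling with*
$$\big\|\max_{k\le n}|X_{t_k}-\widetilde Y_k|\big\|_m\le Cw(x)h^2\log(1/h).$$

The remaining task is to prevent the dynamics from amplifying these errors. We start with the endpoint of a block.

**Lemma 4.3.** *There is $\beta>0$ such that, for all $g\in C_b^1$, $\tau\ge0$ and $x$,*
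$$|\nabla P_\tau g(x)|\le Ce^{-\beta\tau}w(x)\big(P_\tau(|\nabla g|/w)^q(x)\big)^{1/q}.$$

Close endpoints do not imply close paths, so this lemma alone is not enough. The central step is to contract the endpoints while keeping the whole paths close. Let $\rho$ be the length metric of $w(x)|dx|$, a type of metric used by Hairer and Mattingly (2008). On blocks $z,z'\in(\mathbb R^d)^n$, put
$$\rho_n(z,z')=\rho(z_n,z_n')+\eta\max_{k\le n}|z_k-z_k'|,$$
and let $\mathbf W$ be the $L^p$ Wasserstein distance for $\rho_n$.

**Proposition 4.4 (Contraction on path space).** *There are $\tau\ge1$ and $\eta>0$ such that, for all $h\le1$, $n=\lceil\tau/h\rceil$ and all $x,y$,*
$$\mathbf W(\mathbf P_x,\mathbf P_y)\le\tfrac12\rho(x,y).$$

The proof adds to the derivative flow $J_t$ a perturbation that preserves the law of the path. A duality argument shows that such perturbations can remove everything at the endpoint except the part controlled by Lemma 4.3.

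## 5 Conclusion

Under (A1)–(A3), the two splitting schemes have different orders once the coupling is free. For nonlinear drift, LT cannot exceed order 1. The S scheme attains $h^2\log(1/h)$, which is optimal when $\kappa\not\equiv0$, and it loses only an arbitrarily small power of $h$ on polynomial horizons. This holds for the stochastic Lorenz system at every positive noise level.

The result has limitations. The coupling is not an algorithm, and its constants are not explicit. We do not know whether $T^\delta$ can be replaced by a power of $\log T$. Degenerate noise is not covered.

# Supplementary Material

Section S1 contains the proofs, and Section S2 states the published results they use. By ellipticity and Girsanov's theorem, $X$ has smooth positive transition densities, and its law on a bounded interval is equivalent to Wiener measure.

## S1 Proofs

### S1.1 Proof of Lemma 2.1

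We have $|\nabla H|^2\le CH$ and $\lambda\le C\sqrt H$. Hence (A3) gives $a_0,c_1>0$ such that, for $0<a\le a_0$ and $K\ge0$,
$$(L+K\lambda)e^{aH}\le(C_{a,K}-c_1aH)e^{aH}.\tag{S1}$$
Thus $e^{-C_{a,K}t}\Lambda_t^Ke^{aH(X_t)}$ is a nonnegative supermartingale. This and the maximal inequality give the finite-time bounds in 1 and 2. The uniform bound in 1 follows from $Le^{a_0H}\le C-ce^{a_0H}$.

For the second claim in 2, let $a(s)=a_0e^{c_1(s-t)}$. Then $(\partial_s+L+2p\lambda)e^{a(s)H}\le Ce^{a(s)H}$ on $[0,t]$. Therefore
$$\mathbb E[\Lambda_t^{2p}e^{a_0H(X_t)}]\le Ce^{a(0)H(x)},\qquad a(0)<a_0.$$
For 3, choose $R$ so that $(L+p\lambda+p)w^p\le0$ outside $B$.

By (A2), solutions with the same noise satisfy $|X_t^x-X_t^y|\le C_0|x-y|\Lambda_t^x\Lambda_t^y$. Their difference quotients are therefore uniformly integrable, which gives 4 for $\varsigma=t$. The strong Markov property gives the general case. ∎

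### S1.2 Proof of Lemma 4.1

Write $\varepsilon=\sqrt h$, $y=x+\varepsilon z$ and $\bar x=(x+y)/2$. Let $\varphi$ be the standard normal density and $G=\{|x|,|z|\le h^{-\gamma}\}$, with $\gamma$ small. Here $O(\cdot)$ allows a factor $C(1+|x|+|z|)^C$.

*The diffusion.* The following expansion is of the type derived by Aït-Sahalia (2008). Multiply $F$ by $\chi(\cdot-x)$, where $\chi\in C_c^\infty$ equals 1 on the unit ball. For $|x|\le h^{-\gamma}$, this changes $P_h(x,\cdot)$ by at most $Ce^{-c/h}$ in total variation. For the localized drift, Girsanov's theorem gives $z$ the density $p^0=\varphi(z)\mathbb Ee^{\mathcal S}$, where
$$\mathcal S=\varepsilon\int_0^1F(x+\varepsilon\mathsf B_s)\circ d\mathsf B_s-\frac{\varepsilon^2}2\int_0^1(|F|^2+\operatorname{div}F)(x+\varepsilon\mathsf B_s)\,ds .$$
Here $\mathsf B_s=sz+\mathsf b_s$, and $\mathsf b$ is a standard Brownian bridge.

The process $\mathsf B$ is a Brownian motion plus a term of total variation at most $|z|+\int_0^1|\mathsf b_s|(1-s)^{-1}ds$. The last integral has all exponential moments. Hence, on $G$ and for all parameter values between 0 and $\varepsilon$, the moments of $e^{\pm\mathcal S}$ are bounded and the $\varepsilon$-derivatives of $\mathcal S$ are $O(1)$ in every $L^m$. It follows that the first five $\varepsilon$-derivatives of $\log p^0$ are $O(1)$.

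The first-order term of $\mathcal S$ is deterministic, so $\log\mathbb Ee^{\mathcal S}=\mathbb E\mathcal S+O(\varepsilon^4)$. Using $\mathbb E[\mathsf b_s\otimes\mathsf b_s]=s(1-s)I$ and $\mathbb E[\mathsf b_s\otimes\circ d\mathsf b_s]=\frac12(1-2s)I\,ds$, we obtain
$$\log\frac{p^0}\varphi=\varepsilon z\cdot\!\int_0^1\!F(x+\varepsilon sz)ds-\frac{\varepsilon^2}2(|F|^2+\operatorname{div}F)(\bar x)+\frac{\varepsilon^3}{12}z\cdot(\Delta F-\nabla\operatorname{div}F)(x)+O(\varepsilon^4).\tag{S2}$$

*The scheme.* On $G$, the point $f_{-h/2}(y)$ exists. The density of $Q_h(x,\cdot)$ at $y$ is the Ornstein–Uhlenbeck density from $f_{h/2}(x)$ to $f_{-h/2}(y)$, times $\det Df_{-h/2}(y)$. Let $q^0$ be the corresponding density of $z$. The $\varepsilon$-derivatives of $\log q^0$ are also $O(1)$ on $G$.

The two points have midpoint $\bar x+O(\varepsilon^3)$ and difference $\varepsilon z-\frac{\varepsilon^2}2(N(x)+N(y))+O(\varepsilon^5)$. The log-determinant is $-\frac{\varepsilon^2}2\operatorname{div}N(y)+O(\varepsilon^4)$. Inserting these in (S2) for the linear drift gives
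$$\log\frac{q^0}\varphi=\frac\varepsilon2z\cdot(F(x)+F(y))-\frac{\varepsilon^2}2\big(|F(\bar x)|^2+\operatorname{div}F(y)\big)+O(\varepsilon^4).$$
Subtracting (S2) and using the error of the trapezoidal rule,
$$\log\frac{q^0}{p^0}=\frac{\varepsilon^3}{12}\big(z\cdot D^2F[z,z]-z\cdot\Delta F-2z\cdot\nabla\operatorname{div}F\big)(x)+\varepsilon^4\ell(x,z)+O(\varepsilon^5).$$
The first term is $\varepsilon^3\kappa(x)[\mathrm{He}_3(z)]$. The Taylor coefficient $\ell$ is a polynomial in $z$. It is even because both densities are invariant under $(\varepsilon,z)\mapsto(-\varepsilon,-z)$.

*The kernel.* Let $r^0=(q^0/p^0-1)\mathbb 1_G$, so that $|r^0|\le h/2$ for small $\gamma$. Let $r_h$ be $r^0$ minus its mean under $P_h(x,\cdot)$. This gives 1.

For $|x|\le h^{-\gamma}$, all the laws above give mass at most $C\exp(-ch^{-2\gamma})$ to $\{|z|>h^{-\gamma}\}$. The subtracted mean obeys the same bound. This gives 2, and 3 on $G$. Outside $G$, property 3 holds because $h^{-1}\le(|x|+|z|)^{1/\gamma}$.

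Over $n=\lceil1/h\rceil$ steps, the likelihood ratio is at most $e^2$. Lemma 2.1(2) therefore yields
$$\mathbb Ee^{a_0H(\widetilde Y_n)}\le\tfrac12e^{a_0H(x)}+C,$$
and the bound $Ce^{a_0H(x)}$ at intermediate steps. Iteration gives the moment bound in 4. The coupling follows from 2, Markov's inequality and a union bound. ∎

### S1.3 Proof of Proposition 4.2

Enlarging $T_0$, assume $n=2^\nu$. Here $O(\cdot)$ holds in every $L^m$ and allows a factor $C(1+|x|)^C$.

*Step 1: representing random variables by displacements.* For a continuous path $u$, let $\mathcal Ku$ be the solution of
$$V(t)=u(t)+\int_0^tDF(X_s)V(s)\,ds.$$
It is the variation of $X$ when $W$ is moved in direction $u$. We have $\sup|\mathcal Ku|\le\Gamma\sup|u|$, where $\Gamma=1+C\Lambda_{T_0}\sup_{t\le T_0}|DF(X_t)|$.

We say that a random path $u$ *represents* a random variable $G$ if
$$\mathbb E[fG]=\mathbb E[\partial_{\mathcal Ku}f]\qquad\text{for all test functions }f.$$
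We call $\sup|u|$ its *cost*. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives rules (a) and (b) below. It applies because $f$, multiplied by a cutoff of $\sup|X|$, is a Lipschitz functional of $W$. The cutoff is removed using the moments of $\Gamma$.

**(a)** If $G=\int\dot u\cdot dW$ with $\dot u$ adapted, then $u$ represents $G$. By Itô's representation theorem and the Burkholder–Davis–Gundy inequality, every centered $G$ has a representation whose cost has $L^m$ norm at most $C\|G\|_m$.

**(b)** Let $\psi$ be deterministic with $\int\psi^2=1$, and let $S=\int\psi\,dW$. Let $U$ be a vector polynomial in $S$ whose coefficients have all moments and depend only on the component of $W$ orthogonal to $S$. Then $u(t)=U\int_0^t\psi$ represents $S\cdot U-\operatorname{div}_SU$.

For an interval $I$, let $Z_I$ be the increment of $W$ over $I$ divided by $|I|^{1/2}$.

**(c)** Consider disjoint intervals $I$, symmetric forms $a_I$ known at the left endpoint of $I$, and $j\ge2$. By (b), the sum $\sum_Ia_I[\mathrm{He}_j(Z_I)]$ is represented by the piecewise linear path with increments $|I|^{1/2}a_I[\mathrm{He}_{j-1}(Z_I),\cdot]$. These are martingale differences. By Theorem S2.1, the cost has $L^m$ norm at most $C(\sum_I|I|\|a_I\|_m^2)^{1/2}$.

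*Step 2: the likelihood ratio.* Let $Z_k=Z_{[t_{k-1},t_k]}$. Then
$$(X_{t_k}-X_{t_{k-1}})/\sqrt h=Z_k+\sqrt hF(X_{t_{k-1}})+O(h).$$
Let $r_k$ be the value of $r_h$ at step $k$. It has conditional mean zero. Inserting the last display in Lemma 4.1(3) and subtracting conditional means gives
$$r_k=h^{3/2}\kappa(X_{t_{k-1}})[\mathrm{He}_3(Z_k)]+h^2\tilde\ell(X_{t_{k-1}},Z_k)+r_k'.\tag{S3}$$
Here $\tilde\ell$ is a finite sum of Hermite terms of even degree at least 2, and the $r'_k=O(h^{5/2})$ are martingale differences.

The products $\Pi_k=\prod_{i\le k}(1+r_i)$ lie between two positive constants, and $\Pi_n=d\widetilde{\mathbf Q}_x/d\mathbf P_x$. By Theorem S2.1, $\Pi_k-1=O(h)$. Write
$$\Pi_n-1=\sum_kr_k+\sum_k(\Pi_{k-1}-1)r_k.$$
The last sum and $\sum_kr'_k$ are centered and $O(h^2)$, so (a) applies to them. Rule (c) applies to the terms with $\tilde\ell$. Thus
$$\Pi_n-1=h^2G_0+\big(\text{a variable represented at cost }O(h^2)\big),\tag{S4}$$
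where
$$G_j=\sum_{|I|=2^jh}|I|^{-1/2}\kappa_I[\mathrm{He}_3(Z_I)].$$
The sum runs over the dyadic subintervals of $[0,nh]$, and $\kappa_I$ is $\kappa(X)$ at the left endpoint of $I$.

*Step 3: the cubic term.* Rule (c) represents $G_0$ only at cost $O(h^{-1/2})$. We improve this by an infinitesimal version of the dyadic construction of Komlós et al. (1975).

Let $I$ have left half $I'$ and right half $I''$, and put $S_I=(Z_{I'}-Z_{I''})/\sqrt2$. Then $Z_{I'}$ and $Z_{I''}$ equal $(Z_I\pm S_I)/\sqrt2$. Expanding the cubes gives
$$G_j-G_{j+1}=\sum_{|I|=2^{j+1}h}\Big(\frac3{|I|^{1/2}}\big(\kappa_I[Z_I,S_I,S_I]-\operatorname{Tr}\kappa_I[Z_I,\cdot,\cdot]\big)+\frac{(\kappa_{I''}-\kappa_I)[\mathrm{He}_3(Z_{I''})]}{|I''|^{1/2}}\Big).$$
Since $\kappa_{I''}-\kappa_I=O(|I|^{1/2})$, rule (c) represents the second terms at cost $O(1)$ per level. It also represents $G_\nu$ at cost $O(1)$.

For the first terms, apply (b) with the Haar function of $I$ and $U=3|I|^{-1/2}\kappa_I[Z_I,S_I,\cdot]$. The resulting path vanishes outside $I$ and is bounded by $\frac32|\kappa_I||Z_I||S_I|$. Moreover, $|Z_{I'}|$ and $|Z_{I''}|$ are at most $(|Z_I|+|S_I|)/\sqrt2$. By Young's convolution inequality, the sum of these paths at time $t$ is therefore bounded by
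$$C\sup_s|\kappa(X_s)|\Big(|Z_{[0,nh]}|^2+\sum_{I\ni t}|S_I|^2\Big).$$
The bracket is a $\chi^2$ variable with $d(\nu+1)$ degrees of freedom, so $\mathbb Ee^{\chi^2/4}=2^{d(\nu+1)/2}$. As $t$ varies, there are at most $2^\nu$ such variables, and their maximum is $O(\nu+1)$. Hence $\Pi_n-1$ is represented by a path $u$ of cost $O(h^2\log(1/h))$.

*Step 4: the coupling.* As in Peyre (2018), interpolate linearly by $\mathbf P^s=(1+s(\Pi_n-1))\mathbf P_x$. These laws solve the continuity equation with velocity
$$v_s=\frac{\mathbb E[(\mathcal Ku(t_k))_{k\le n}\mid X_{t_1},\dots,X_{t_n}]}{1+s(\Pi_n-1)}.$$
The denominator is bounded above and below. By Lemma 2.1(1), the maximum norm of $v_s$ is at most $Cw(x)h^2\log(1/h)$ in $L^m(\mathbf P^s)$. The endpoints of the random curve in Theorem S2.2 give the coupling. ∎

### S1.4 Proof of Lemma 4.3

Put $u_t=P_tg$ and $\Phi_t=(P_t(|\nabla g|/w)^q)^{1/q}$. Then $\Phi_t(y)^q=\mathbb E_y\Phi_{t-\varsigma}(X_\varsigma)^q$ for stopping times $\varsigma\le t$. Lemma 2.1 and Hölder's inequality give
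$$|\nabla u_t|\le Ce^{Ct}w\Phi_t,\tag{S5}$$
which settles bounded $\tau$.

First let $x\in B$ and $\tau\ge2$, and normalize so that $\Phi_\tau(x)=1$. A large ball $B'$ satisfies $P_s(x,B')\ge\frac12$ for all $s$. For $1\le t\le\tau-1$, Harnack's inequality (Theorem S2.3) gives
$$\sup_{B'}\Phi_t^q\le C_{B'}\inf_{B'}\Phi_{t+1}^q\le2C_{B'}\Phi_\tau(x)^q=2C_{B'}.\tag{S6}$$

Define
$$\alpha_t=\sup_B\frac{|\nabla u_t|}w,\qquad\alpha_t^*=\sup_{1\le s\le t}e^{-(t-s)}\alpha_s.$$
Apply Lemma 2.1(4) at $\sigma\wedge(t-1)$, using (S5) at time 1 on $\{\sigma>t-1\}$. By Lemma 2.1(3),
$$|\nabla u_t|\le Cw\,(\alpha_t^*+e^{-t}\Phi_t)\qquad\text{on }\mathbb R^d,\ t\ge1.\tag{S7}$$

For large $R'$, take a smooth map $\pi$ with bounded range that is the identity on $\{H\le R'\}$ and satisfies $H\circ\pi\le H$. A radial retraction does this with $|D\pi|\le C$ independent of $R'$. Let $\tilde u=u_t\circ\pi$. By (S6) and (S7),
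$$|\nabla\tilde u|\le Cw(\alpha_t^*+C_{R'}e^{-t}).$$
The same bound, with $w^2$ in place of $w$, holds for $|\tilde u-\tilde u(x_*)|$. For $s_0\ge2$, Theorems S2.3 and S2.4 then yield
$$\sup_B|\nabla P_{s_0}\tilde u|\le Ce^{-cs_0}(\alpha_t^*+C_{R'}e^{-t}).$$

Now let $y\in B$ and $t+s_0\le\tau-1$. Since $u_t=\tilde u$ on $\{H\le R'\}$,
$$|\nabla u_{t+s_0}-\nabla P_{s_0}\tilde u|(y)\le C\alpha_t^*\,\mathbb E_y[\Lambda_{s_0}w(X_{s_0});H(X_{s_0})>R']+C_{s_0,R'}e^{-t}(1+\Phi_{t+s_0}(y)).$$
Choose first $s_0$ and then $R'$ so that both coefficients of $\alpha_t^*$ are at most $\frac14$. Using (S6) again,
$$\alpha_{t+s_0}\le\tfrac12\alpha_t^*+Ce^{-t}.$$
By (S5) and (S6), $\alpha_t\le C$ for $1\le t\le(s_0+1)\wedge(\tau-1)$. Take $\beta\in(0,1]$ with $e^{\beta s_0}\le\frac32$. Induction over intervals of length $s_0$ gives $\alpha_t^*\le Ce^{-\beta t}$ on $[1,\tau-1]$. Finally, (S7) at time $\tau-1$ and Lemma 2.1(4) with $\varsigma=1$ give $|\nabla u_\tau(x)|\le Ce^{-\beta\tau}$. This proves the lemma on $B$.

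For general $x$, stop at $\varsigma=\sigma\wedge\tau$. The bound on $B$ gives
$$|\nabla u_\tau(x)|\le Ce^{-\beta\tau}\,\mathbb E[e^\varsigma\Lambda_\varsigma w(X_\varsigma)\Phi_{\tau-\varsigma}(X_\varsigma)].$$
Hölder's inequality and Lemma 2.1(3) finish the proof. ∎

### S1.5 Proof of Proposition 4.4

By Lemma 2.1(2), there is $C_1$ with $\|w(X_t)J_t\|_p\le C_1w(x)$ for $t\le1$. Fix $\tau\ge1$ so that the factor $Ce^{-\beta\tau}$ in Lemma 4.3 is strictly less than $1/(4C_1)$. Fix $x$ and a unit vector $e$.

*Step 1: perturbations that preserve the law.* Let $k,l$ be deterministic piecewise linear paths on $[0,\tau]$ that start at 0. Set
$$\theta_k=\int_0^\tau(\dot k-DF(X)k)\cdot dW,\qquad\partial_k^*\psi=\psi\theta_k-\partial_k\psi .$$
The adapted path $u=k-\int_0^\cdot DF(X)k\,ds$ satisfies $\mathcal Ku=k$. By rule (a), $\mathbb E[\psi\,\partial_kf]=\mathbb E[f\,\partial_k^*\psi]$ for test functions $f,\psi$ on $[0,\tau]$.

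Let $\mathcal U$ be the linear span of the random paths $(\partial_k^*\psi)\,l-(\partial_l^*\psi)\,k$. Since $\partial_k$ and $\partial_l$ commute,
$$\mathbb E[\partial_Uf]=0\qquad\text{for all }U\in\mathcal U.\tag{S8}$$

*Step 2: a perturbation with small endpoint.* We claim that some $U\in\mathcal U$ satisfies
$$\|w(X_\tau)(J_\tau e+U(\tau))\|_p<\frac{w(x)}{4C_1}.\tag{S9}$$
By the Hahn–Banach theorem, the infimum of the left side is the supremum of $\mathbb E[\Xi\cdot J_\tau e]$ over vector-valued functionals $\Xi$ of the path such that
$$\|\Xi/w(X_\tau)\|_q\le1,\qquad\mathbb E[\Xi\cdot U(\tau)]=0\quad\text{for all }U\in\mathcal U.$$
Fix such a $\Xi$. It lies in $L^{q'}$ for some $q'>1$, because $w(X_\tau)\in L^{2p}$. We show that it is a gradient evaluated at $X_\tau$.

Expand the path in the Schauder basis as $X=x+\sum_j\zeta_jk_j$. Each $\zeta_j$ is linear in finitely many values of $X$. Under Wiener measure, the $\zeta_j$ are independent standard normal variables. The first $d$ of them are the coordinates of $(X_\tau-x)/\sqrt\tau$, and $k_j(\tau)=0$ for $j>d$.

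Fix $j>d$ and take $k=k_j$. Since $l(\tau)$ is arbitrary, $\mathbb E[\Xi_i\,\partial_k^*\psi]=0$ for every coordinate $i$ and every $\psi$. Also $\mathbb E[\partial_k^*\psi]=0$. Let $\mathsf m>0$ be the density of the law of $X$ with respect to Lebesgue measure in $\zeta_j$ and Gaussian measure in the other coordinates.

Take $\psi$ to be a compactly supported function of $\zeta_j$ times a function of finitely many other coordinates. It follows that, on almost every line in direction $k$, both $\mathsf m$ and $\Xi_i\mathsf m$ solve
$$y'=-\theta_ky$$
in the sense of distributions. The functional $\theta_k=\int(\dot k-DF(X)k)\cdot(dX-F(X)dt)$ is integrable under Wiener measure, so it is locally integrable on almost every line. All solutions of the equation are therefore proportional, and $\Xi$ does not depend on $\zeta_j$. This holds for every $j>d$. By the product structure of Wiener measure, $\Xi=\omega(X_\tau)$ for some $\omega\in L^q_{\mathrm{loc}}$.

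Next, let $k(\tau)$ and $l(\tau)$ be the $i$-th and $j$-th coordinate vectors, and let $\psi=\psi(X_\tau)$ have compact support. Let $p_\tau$ be the density of $X_\tau$. Then $\mathbb E[\partial_k^*\psi\mid X_\tau]=-\partial_i(\psi p_\tau)/p_\tau$, and hence
$$\int\big(\omega_j\,\partial_i(\psi p_\tau)-\omega_i\,\partial_j(\psi p_\tau)\big)\,dy=0.$$
As $p_\tau$ is smooth and positive, $\omega$ is curl-free on $\mathbb R^d$. Thus $\omega=\nabla g$ with $g\in W^{1,q}_{\mathrm{loc}}$.

Truncate the values of $g$, then apply a spatial cutoff, and then mollify. This produces $g_i\in C_c^\infty$ with $\nabla g_i\to\nabla g$ in $L^q(w^{-q}p_\tau\,dy)$. By Lemma 4.3,
$$\mathbb E[\Xi\cdot J_\tau e]=\lim_ie\cdot\nabla P_\tau g_i(x)\le Ce^{-\beta\tau}w(x),$$
which proves (S9).

*Step 3: uniformity.* By Lemma 2.1(2), $U=0$ satisfies (S9) for large $|x|$. For a fixed finite collection of triples $(\psi,k,l)$, the left side of (S9) is continuous in $(x,e)$. Indeed, the random variable is continuous in probability and locally bounded in $L^{3p/2}$. By compactness, finitely many collections serve all $(x,e)$. In particular, $U$ can be chosen measurably in $(x,e)$.

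Extend $U$ to $[\tau,\tau+1]$ by $U(t)=J_{\tau,t}U(\tau)$. Then (S8) remains true on $[0,\tau+1]$. To see this, replace $f$ by its conditional expectation given the path up to time $\tau$. This is a bounded $C^1$ function of finitely many values, with gradient at most $Cw(X_\tau)$, and (S8) extends to it by cutoff and mollification.

Put $V(t)=J_te+U(t)$. Since $t_n\in[\tau,\tau+1]$, we have, for a constant $C_2$ independent of $x$ and $e$,
$$e\cdot\nabla_x\mathbb E_xf=\mathbb E_x[\partial_Vf],\qquad\|w(X_{t_n})V(t_n)\|_p\le\tfrac14w(x),\qquad\big\|\sup_{t\le\tau+1}|V(t)|\big\|_p\le C_2w(x).$$

*Step 4: integration.* Let $\eta=1/(4C_2)$, and let $x(s)$ be a smooth regular curve from $x$ to $y$. The laws $\mathbf P_{x(s)}$ solve the continuity equation with velocity
$$v_s=|\dot x(s)|\,\mathbb E[(V(t_k))_{k\le n}\mid X_{t_1},\dots,X_{t_n}],$$
where $V$ corresponds to the point $x(s)$ and the direction of $\dot x(s)$. By Jensen's inequality,
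$$\big\|w(z_n)|v_{s,n}|+\eta\max_k|v_{s,k}|\big\|_{L^p(\mathbf P_{x(s)})}\le\tfrac12w(x(s))|\dot x(s)|.$$
Theorem S2.2 and Minkowski's inequality give $\mathbf W(\mathbf P_x,\mathbf P_y)\le\frac12\int w(x(s))|\dot x(s)|\,ds$. Take the infimum over curves. ∎

### S1.6 Proof of Theorem 3.2

We may assume $p\ge2$. Take $\tau,\eta,n$ from Proposition 4.4. Since $w$ is convex, $\rho(x,y)\le(w(x)+w(y))|x-y|$. Proposition 4.2 with $m=2p$, the moment bounds and Hölder's inequality give
$$\mathbf W(\mathbf P_y,\widetilde{\mathbf Q}_y)\le Cw(y)^2h^2\log(1/h).$$
By the triangle inequality,
$$\mathbf W(\mathbf P_x,\widetilde{\mathbf Q}_y)\le\tfrac12\rho(x,y)+Cw(y)^2h^2\log(1/h).$$

Construct $X$ and $\widetilde Y$ block by block. Given the current endpoints $(x,y)$, draw the next blocks from an optimal coupling of $\mathbf P_x$ and $\widetilde{\mathbf Q}_y$, chosen measurably by Theorem S2.5. Each sequence then has its correct law.

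Let $d_j$ be the $L^p$ norm of the $\rho_n$-distance between the $j$-th blocks, with $d_0=0$. By Lemma 4.1(4), $\sup_k\|w(\widetilde Y_k)^2\|_p\le C$. Hence
$$d_{j+1}\le\tfrac12d_j+Ch^2\log(1/h),$$
and $\sup_jd_j\le Ch^2\log(1/h)$.

A unit interval meets at most two blocks, so (3) holds for $\widetilde Y$ at all times. Gluing with the coupling in Lemma 4.1(4) gives (3) for $Y^{[\mathrm S]}$.

For (4), increase $p$ so that $1/p\le\delta$. If $T\le\exp(h^{-\gamma})$, sum the $p$-th powers of (3) over unit intervals. For larger $T$, the right side of (4) exceeds 1. ∎

### S1.7 Proofs of the lower bounds

**Proof of Theorem 3.4.** The test statistic is a largest increment, in the spirit of Erdős and Rényi (1970).

Choose a unit vector $v$ and a nonzero $\chi\in C_c^\infty$ with $\chi\ge0$, supported where $\kappa(\cdot)[v,v,v]>0$. Take $n=2^\nu$ with $nh\in(\frac12,1]$. Let $k_0=\lfloor1/(4h)\rfloor$ and $\mathcal I=\{k:k_0<k\le k_0+s/h\}$, with a fixed $s\in(0,\frac14]$. Define
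$$f(z)=\chi(z_{k_0})\,\Big[\max_{k\in\mathcal I}v\cdot(z_k-z_{k-1})\Big],$$
where the bracket is clipped to $[-1,1]$. Then $|f(z)-f(z')|\le C(1\wedge\max_k|z_k-z_k'|)$.

The representations in Section S1.3 extend to this Lipschitz function by mollification, because the grid values have a density. By (S4) and Lemma 4.1(4),
$$\mathbb Ef(Y^{[\mathrm S]})-\mathbb Ef(X)=h^2\,\mathbb E[fG_0]+O(h^2).$$
It remains to prove that $\mathbb E[fG_0]\ge c\log(1/h)$.

Represent $G_0$ by rule (c), and let $V=\mathcal Ku$. Then $\sup|V|=O(h^{-1/2})$ and, uniformly in $k$,
$$V(t_k)-V(t_{k-1})=\kappa(X_{t_{k-1}})[\mathrm{He}_2(Z_k),\cdot]+O(h^{1/2}).$$
Put $l_h=\sqrt{2\log(1/h)}$. The largest increment is $O(\sqrt h\,l_h)$. Hence the clipping is negligible, and the derivative of $\chi$ contributes $O(l_h)$ to $\partial_Vf$. If $k^*$ is the maximizing index, then
$$\mathbb E[fG_0]=\mathbb E\big[\chi(X_{t_{k_0}})\,\kappa(X_{t_{k^*-1}})[Z_{k^*},Z_{k^*},v]\big]+O(l_h).$$

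Both $\max_{\mathcal I}v\cdot Z_k/l_h$ and $\max_{\mathcal I}|Z_k|/l_h$ tend to 1 in every $L^m$. Also,
$$v\cdot Z_{k^*}\ge\max_{\mathcal I}v\cdot Z_k-2\sqrt h\sup_{t\le1}|F(X_t)|.$$
Thus $Z_{k^*}/l_h\to v$ in every $L^m$, and
$$\liminf_{h\to0}\frac{\mathbb E[fG_0]}{l_h^2}\ge\mathbb E\Big[\chi(X_{1/4})\min_{1/4\le t\le1/4+s}\kappa(X_t)[v,v,v]\Big].$$
The right side is positive for small $s$, since $X_{1/4}$ has a positive density. ∎

**Proof of Proposition 3.1.** As Pilipovic et al. (2024) observe, the schemes are conjugate: $f_{h/2}(Y_k^{[\mathrm{LT}]})$ is the S chain started at $f_{h/2}(x_0)$.

Let $g\in C_c^\infty(\mathbb R^{2d})$, and let $t_j\to\frac12$ and $t_k\to\frac12+s$, with $0<s<\frac12$. Apply Proposition 4.2 and Lemma 4.1(4) to that chain. Expanding the initial point and the backward flow to first order gives
$$\mathbb Eg(Y_j^{[\mathrm{LT}]},Y_k^{[\mathrm{LT}]})-\mathbb Eg(X_{t_j},X_{t_k})=\tfrac h2\,\mathbb E[\partial_Vg(X_{1/2},X_{1/2+s})]+o(h),$$
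where $V(t)=J_tN(x_0)-N(X_t)$.

Take $g(x,y)=\chi(x)\psi((y-x)/\sqrt s)$ with $\chi,\psi\in C_c^\infty$ and $\mathbb E\psi(Z)=0$ for a standard normal $Z$. The path $J_t$ is differentiable in $t$. Hence, as $s\to0$,
$$\mathbb E[\partial_Vg]\to-\mathbb E\big[\chi(X_{1/2})\operatorname{Tr}\big(DN(X_{1/2})\,\mathbb ED^2\psi(Z)\big)\big].$$
The symmetric matrix $\mathbb ED^2\psi(Z)=\mathbb E[\psi(Z)(ZZ^\top-I)]$ can be prescribed freely. A vector field with $DN+DN^\top\equiv0$ is affine, which is excluded. Thus $\chi$, $\psi$ and $s$ can be chosen so that $\mathbb E[\partial_Vg]\ne0$. Since $g$ is bounded and Lipschitz, the claim follows. ∎

### S1.8 Proof of Theorem 3.5

We show that an error of size $h^{3/2}$ must arise, and that a weighted moment of it grows under every stepwise coupling. The weight plays the role it has for moment Lyapunov exponents (Baxendale and Stroock, 1988).

Let $l=\log(1/h)$. Consider one step from $(x,y)$ with $|x|\le l$ and $|u|\le\delta_0\le\frac12$, where $u=x-y$. Let $\xi,\xi'$ be the two increments, and let $\zeta=\xi-\xi'$. If either increment exceeds $l\sqrt h$ in absolute value, we set both to zero and stop. This *exceptional event* has probability smaller than any power of $h$. Below, $O(\cdot)$ allows a factor $C(1+|x|)^C$, while $C$ does not depend on $x$.

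*Step 1: the marginals.* Let $g$ have bounded $C^3$ norm on $[-1,1]$. Then
$$\mathbb Eg(\xi)-\mathbb Eg(\xi')=hg'(0)(F(x)-F(y))+O(h^{3/2}|u|+h^3).\tag{S10}$$
Indeed, with a common noise, the increments of the diffusions from $x$ and $y$ differ by $h(F(x)-F(y))+O(h^{3/2}|u|)$. To pass from the diffusion to the scheme, multiply (S3) by the expansion
$$g(0)+g'(0)(\sqrt hZ+hF(y))+\tfrac h2g''(0)Z^2+O(h^{3/2}).$$
By orthogonality of Hermite polynomials, the expectation is $O(h^3)$.

Make the same comparison for $\sin(\cdot/\sqrt h)$. Since $\mathbb E[\mathrm{He}_3(Z)\sin Z]=-e^{-1/2}$ and $\kappa(y)=-y/2$, it gives
$$\mathbb E|\zeta|\ge ch^2-Ch|u|\qquad\text{for }x\in[1,2].\tag{S11}$$

*Step 2: an error must arise.* For $|x|\le3$, (S10) and (S11) yield
$$\mathbb E(u+\zeta)^2\ge(1-Ch)u^2-Ch^5+ch^4\mathbb 1_{[1,2]}(x).$$
Start from any pair with $|x|\le1$ and $|u|\le\delta_0$. Let $\sigma_0$ be the first step with $|X|>3$, capped at $\lfloor1/h\rfloor$. Let $\sigma$ be the first step with $|u|>\delta_0$, or $|X|>l$, or an exceptional event. Put $\sigma_1=\sigma_0\wedge\sigma$.

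With probability bounded below, $X$ stays in $(-3,3)$ during $[0,1]$ and in $[1,2]$ during $[\frac12,1]$. Summing the last inequality with weights $(1-Ch)^{-k}$ therefore gives
$$\mathbb Eu_{\sigma_1}^2\ge ch^3\big(c-\mathbb P(\sigma<\sigma_0)\big)-Ch^4.$$
Since $\mathbb P(\sigma<\sigma_0)\le\delta_0^{-2}\mathbb Eu_{\sigma_1}^2+o(1)$, we conclude that
$$\mathbb Eu_{\sigma_1}^2\ge ch^3.\tag{S12}$$
This proves part 1.

*Step 3: the error grows.* Let $s(x)=\sqrt{1+x^2}$ and $\omega=e^{-ms}$, where $m$ is an even integer. Then
$$\frac{L\omega}\omega+mF'=m\Big((x^3-x)s'-\tfrac12s''+1-3x^2+\tfrac m2s'^2\Big).$$
Without its last term, the bracket is at least $\frac14$ near 0 and for large $|x|$. On the remaining compact set, $s'^2$ is bounded below. We can therefore fix $m$ such that
$$L\omega+mF'\omega\ge3\omega\quad\text{on }\mathbb R.\tag{S13}$$

Let $\bar x=(x+y)/2$, $\bar\xi=(\xi+\xi')/2$ and $\Psi=u^m\omega(\bar x)$. Convexity of $t\mapsto t^{m/2}$ gives
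$$(u+\zeta)^m\ge u^m+mu^{m-1}\zeta+\tfrac m2u^{m-2}\zeta^2.\tag{S14}$$
We multiply by $\omega(\bar x+\bar\xi)$ and take expectations. The derivatives of $\omega$ are bounded by constant multiples of $\omega$. Up to errors of at most $C\omega(\bar x)\zeta^2$, we may replace
$$\omega(\bar x+\bar\xi)\ \text{ by }\ \tfrac12\big(\omega(\bar x+\xi)+\omega(\bar x+\xi')\big),\qquad\zeta\,\omega(\bar x+\bar\xi)\ \text{ by }\ \int_{\xi'}^\xi\omega(\bar x+v)\,dv.$$
For small $\delta_0$, the last term of (S14) absorbs both errors.

The expectations of the two replacements depend only on the marginal laws, and hence not on the coupling. Taylor's formula and (S10) give, for the value $\Psi'$ after the step,
$$\mathbb E\Psi'\ge\Psi+hu^m\Big(\frac{F(x)+F(y)}2\,\omega'+\frac{\omega''}2+m\frac{F(x)-F(y)}u\,\omega\Big)(\bar x)-O\big(h^{3/2}u^m+h^3|u|^{m-1}\big)\omega(\bar x).$$
For this drift,
$$\frac{F(x)+F(y)}2=F(\bar x)-\frac34\bar xu^2,\qquad\frac{F(x)-F(y)}u=F'(\bar x)-\frac{u^2}4,$$
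and $-\bar x\omega'(\bar x)\ge0$. Using (S13), $|x|\le l$ and Young's inequality, we obtain for small $\delta_0$ and $h$
$$\mathbb E\Psi'\ge(1+h)\Psi-h\cdot h^{7m/4}.$$

*Step 4: separation.* It follows that $(1+h)^{-(k\wedge\sigma)}(\Psi_{k\wedge\sigma}-h^{7m/4})$ is a submartingale bounded above by 1. By (S12) and Jensen's inequality, its expectation at $\sigma_1$ is at least $ch^{3m/2}$. At $k_1=\lceil2ml/h\rceil$, it is at most $Ch^{2m}$ on $\{\sigma>k_1\}$. Hence
$$\mathbb P(\sigma\le k_1)\ge ch^{3m/2}.$$
Stopping because $|X|>l$, or because of an exceptional event, has probability smaller than any power of $h$. Thus, from any pair with $|x|\le1$, the distance exceeds $\delta_0$ within $k_1$ steps with probability at least $ch^{3m/2}$.

Finally, take $K=2m$ and divide $[0,h^{-K}]$ into $n_*$ complete periods of $2\lceil l^3/h\rceil$ steps. Suppose that a period starts with $|X|\le l$. By Theorem S2.4, $|X|\le1$ at its midpoint with conditional probability at least $c$. The previous bound then applies, since a stepwise coupling remains stepwise after conditioning on the past. Therefore
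$$\mathbb P\big(\mathcal E([0,h^{-K}])\le\delta_0\big)\le(1-ch^{3m/2})^{n_*}+Cn_*e^{-cl^2}\to0,$$
because $n_*$ is of order $h^{-2m}l^{-3}$. ∎

## S2 Auxiliary properties

**Theorem S2.1 (Burkholder's inequality).** *For martingale differences $d_k$ and $m\ge2$,*
$$\Big\|\max_j\Big|\sum_{k\le j}d_k\Big|\Big\|_m\le C_m\Big(\sum_k\|d_k\|_m^2\Big)^{1/2}.$$

**Theorem S2.2 (Ambrosio et al., 2008, Theorem 8.2.1).** *Let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous family of probability measures on a Euclidean space that solves $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$. Assume that $v$ is Borel and $\iint|v_s|^p\,d\mu_s\,ds<\infty$ for some $p>1$. Then there is a random absolutely continuous curve $z$ with $z(s)\sim\mu_s$ for all $s$ and $\dot z(s)=v_s(z(s))$ for almost every $s$.*

**Theorem S2.3 (Interior gradient and Harnack estimates; Lieberman, 1996).** *Let $L=\frac12\Delta+F\cdot\nabla$ with $F$ smooth, and let $\partial_tu=Lu$ on $(0,\infty)\times\mathbb R^d$. Let $B_1$ be compact with a compact neighborhood $B_2$. There is $C$, independent of $u$ and $t\ge1$, such that*
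$$\sup_{B_1}|\nabla u_{t+1}|\le C\sup_{[t,t+1]\times B_2}|u|.$$
*If $u\ge0$, then also $\sup_{B_1}u_t\le C\inf_{B_1}u_{t+1}$.*

**Theorem S2.4 (Meyn and Tweedie, 1993, Theorem 6.1).** *Let a diffusion have continuous positive transition densities. Assume that $L\mathcal V\le C-c\mathcal V$ for a smooth $\mathcal V\ge1$ that tends to infinity. Then it has a unique invariant law $\nu_0$, and*
$$|P_tg(x)-\nu_0(g)|\le Ce^{-ct}\mathcal V(x)\qquad\text{whenever }|g|\le\mathcal V.$$

By (S1), this applies with $\mathcal V=w^2$.

**Theorem S2.5 (Villani, 2009, Corollary 5.22).** *For a continuous nonnegative cost on Polish spaces and marginals that depend measurably on a parameter, an optimal coupling can be chosen measurably in that parameter.*
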